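# Lower Bounds for Instance Retraction in Subgroup Version Spaces with Repeated Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Version-space representations that support instance retraction usually keep a record for every training instance. This paper asks whether a small summary can replace these records. We consider arbitrary randomised representations that process positive instances one at a time. An instance may be added repeatedly, a retraction removes one copy, and answers have to be correct only when no repetitions remain. To handle up to $2^n$ additions, such a representation needs $n^{\Omega(\log n/\log\log n)}$ bits when the concepts are the subgroups of $S_n$, and $2^{\Omega(n)}$ bits when they are the subgroups of $GL_n(\mathbb F_3)$. Without retraction, polynomially many bits suffice for both languages. The first bound already holds inside a metabelian $p$-group, where it is tight up to the constant in the exponent.

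## 1 Introduction

A version space consists of the concepts that agree with the training data [15]. An incremental learner has to revise it in two situations:

- *addition*, when a new training instance arrives;
- *retraction*, when an earlier training instance is withdrawn.

Smirnov, Sprinkhuizen-Kuyper, and van den Herik [17] asked how efficient a representation that supports both operations can be. Their instance-based maximal boundary sets retain the whole set of positive instances. The training-instance representation [9] retains all the data. For addition alone this is often unnecessary. If the language is closed under intersection and its chains are short, a few positive instances determine the minimal boundary set, and the others can be discarded.

Long chains of version spaces are known to make retraction expensive [4]. This paper addresses the case of short chains: *if an intersection-closed language has only short chains, can retraction also be supported by a small summary?* For the subspaces of $\mathbb F_2^n$ it can, because random sums of the instances span the same space as the instances. The natural next languages are the permutation groups and the matrix groups.

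We answer the question negatively for both. In our model the representation must be small throughout learning, and an instance may be present in several copies before the retractions. No linearity is assumed, and running time is unrestricted.

- For the subgroups of $S_n$, handling $2^n$ additions requires $n^{\Omega(\log n/\log\log n)}$ bits. Moreover, for each constant $c$, some polynomial number of additions already requires $n^c$ bits (theorem 16).
- For the subgroups of $GL_n(\mathbb F_3)$, handling $m$ additions requires $m^{\Omega(1)}$ bits, for all sufficiently large $m\le 2^n$ (theorem 18).

The paper is organised as follows. Section 2 fixes the model. Section 3 introduces retraction certificates and proves that they force large representations. Sections 4 and 5 construct certificates for permutation groups and matrix groups. Section 6 analyses the sharpness of the bounds. Section 7 discusses earlier work, and section 8 concludes.

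## 2 Formalisation

Subsection 2.1 defines the concept languages, and subsection 2.2 defines the representations.

### 2.1 Subgroup Languages

**Definition 1 (Subgroup Language).** *For a finite group $G$, the language $Sub(G)$ has the elements of $G$ as instances and the subgroups of $G$ as concepts.*

In the terminology of [17], this language is admissible and has the intersection-preserving property. We use positive training instances only. The version space of a set $I^+$ has the minimal boundary set $\{\langle I^+\rangle\}$. Hence, unanimous voting classifies an instance $i$ as positive if and only if $i\in\langle I^+\rangle$. Equivalently, the version space collapses when $i$ is added as a negative instance.

The following observation is folklore.

**Theorem 2.** *Addition and classification for $Sub(G)$ can be supported with $O(\log^2|G|)$ bits.*

*Proof.* Keep a new instance only if the instances kept so far do not generate it. Each kept instance at least doubles the generated subgroup. □

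For $S_n$ these operations also run in polynomial time [5].

### 2.2 Retractable Representations

A *history* is a sequence of additions followed by a sequence of retractions. An addition inserts one copy of an instance. A retraction names a present instance and removes one copy of it. The history is *clean* if at its end no instance has more than one copy. The remaining instances then form the set $I^+$.

**Definition 3 (Retractable Representation).** *A representation of size $b$ has a random seed, a state in $\{0,1\}^b$, a fixed initial state, and two maps. The first computes the next state from the seed, the state, and an operation. The second computes an answer from the seed, the state, and an instance.*

*The representation has capacity $m$ if, for every clean history with at most $m$ additions and every instance $i$, it decides whether $i\in\langle I^+\rangle$ with probability at least $2/3$.*

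The seed is not charged to the size. Since there are only finitely many possible maps, we may assume that it takes finitely many values. Fresh coin tosses can be read from the seed with a counter of $O(\log m)$ bits. A representation for $Sub(G)$ is also one for $Sub(G')$ whenever $G'\le G$.

## 3 Retraction Certificates

This section gives the general method. Subsection 3.1 defines certificates and derives a lower bound from them. Subsection 3.2 prepares their construction.

### 3.1 Definition and Correctness

A certificate is an integer matrix of low rank whose nonzero entries follow the cover relation.

**Definition 4 (Retraction Certificate).** *Let $N,\rho,K$ be positive integers. An $(N,\rho,K)$-certificate in $G$ consists of an $N$-element set $Y$, instances $i_y$ and subgroups $c_y$ with $i_y\notin c_y$ for $y\in Y$, and a matrix $M\in\mathbb Z^{Y\times Y}$ such that:*

- *(C1) $M(y,y)=1$ for all $y$;*
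- *(C2) if $y'\ne y$ and $M(y,y')\neq0$, then $i_{y'}\in c_y$;*
- *(C3) there are sets $V_1,\dots,V_\rho\subseteq Y$ such that each row of $M$ is an integer combination of their indicator vectors, with coefficients of total absolute value at most $K$.*

Theorem 5 states that a certificate forces about $N/\rho$ bits. The additional group $E$ only supplies tags that make instances distinct.

**Theorem 5 (Correctness of Certificates).** *Let $G$ have an $(N,\rho,K)$-certificate. Put $\Delta=4KN$, and let $E$ be a finite group with $|E|\ge\Delta^5$. Every representation for $Sub(G\times E)$ of capacity $\Delta^{25}$ has size*

$$b\ \ge\ \frac{N/\rho-5}{100\ln\Delta}.$$

*Proof.* Put

$$J=32K^2N^4,\qquad Y'=Y\times\{1,\dots,J\},\qquad N'=NJ,\qquad L=2304^2K^4N'^3 .$$

Then $32N'\le\Delta^5$ and $LN'^2\le\Delta^{25}$. Assign a different element of $E$ to each $(y,a)\in Y'$, and let $i_{y,a}$ be $i_y$ paired with this element. Vectors in $\mathbb Z^{Y'}$ count copies of these instances. The unit vectors are $e_{y,a}$. We write $d$ for the total variation distance between distributions, and we measure entropy in nats.

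Take a majority vote of an odd number, between $90\ln\Delta$ and $100\ln\Delta$, of independent copies of the representation. By Hoeffding's inequality the error becomes at most $1/(32N')$. The new size is $S\le100\,b\ln\Delta$. If the theorem fails, then

$$\rho(S+5)<N. \tag{1}$$

*Step 1: the tests.* Draw $X_1,\dots,X_L$ independently and uniformly from $B=\{1,\dots,N'\}^{Y'}$. Add these blocks of instances one after another, each in a fixed order. Put $Z=\sum_l X_l$.

For $y\in Y$ let $In(y)=\{(y',a')\in Y' \mid i_{y'}\in c_y\}$. Let $R_y$ be an independent uniform 0/1 vector supported on $In(y)$, and put $W_y=Z-R_y$. For $\beta\in\{0,1\}$, the *test* $(y,a,\beta)$ retracts $W_y-\beta e_{y,a}$ in a fixed order and then classifies $i_{y,a}$.

The remaining data are $R_y+\beta e_{y,a}$. Since $(y,a)\notin In(y)$, the history is clean. If $\beta=1$, the instance $i_{y,a}$ remains. If $\beta=0$, all remaining instances lie in $c_y\times E$, which excludes $i_{y,a}$. Thus the correct answer is positive exactly when $\beta=1$.

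*Step 2: fixing the states.* Let $\Pi$ consist of the seed and the states after each of the $L$ blocks. Given $\Pi$, the blocks are independent. Block $l$ is uniform on the set $A_l\subseteq B$ of blocks that cause the prescribed transition. Therefore

$$\sum_l I(X_l;Z\mid\Pi)\le H(Z)\le N'\ln(LN').$$

Since $\ln x\le\sqrt x$, some index $l$ satisfies $I(X_l;Z\mid\Pi)\le\eta$, where $\eta=(48K)^{-2}$. Fix this index. Each of the following conditions on $\Pi$ fails with probability at most $1/4$.

1. $|A_l|\ge2^{-S-2}|B|$.
2. Given $\Pi$, the average of $d\big((Z\mid X_l=x),Z\big)$ over $x\in A_l$ is at most $4\sqrt{\eta/2}$.
3. Given $\Pi$, the error probabilities of the $2N'$ tests sum to at most $1/4$.

For condition 1, the seed and the preceding state partition $B$ into at most $2^S$ transition classes, and $X_l$ is independent of them. Condition 2 follows from the inequalities of Pinsker, Jensen, and Markov. For condition 3, the expected sum is at most $1/16$.

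From now on we condition on a value of $\Pi$ that satisfies all three.

*Step 3: shifts that are hard to notice.* For $w\in\mathbb Z^{Y'}$ define

$$|w|_y=d(W_y+w,\,W_y).$$

This function is subadditive and even, and $|w|_y\le d(Z+w,Z)$.

Let $A$ consist of the $x\in A_l$ whose distance in condition 2 is at most $8\sqrt{\eta/2}$. Then $|A|\ge2^{-S-3}|B|$. By independence of the blocks, the distribution of $Z$ given $X_l=x$ is its distribution given $X_l=x'$ shifted by $x-x'$. Hence

$$|x-x'|_y\le16\sqrt{\eta/2}\le\frac1{4K}\qquad\text{for all }x,x'\in A,\ y\in Y. \tag{2}$$

*Step 4: choosing a tag.* The vector $W_y$ is $X_l-R_y$ plus an independent vector. Also, $X_l-R_y\in\{0,\dots,N'\}^{Y'}$. Thus

$$I(R_y;W_y)\le I(R_y;X_l-R_y)\le N'\ln(N'+1)-\ln|A_l|\le S+3\le N .$$

Consider $j\in In(y)$, and let $P_0,P_1$ be the distributions of $W_y$ given $R_y(j)=0$ and $R_y(j)=1$. They differ by a shift by $e_j$. Convexity and Pinsker's inequality give

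$$|e_j|_y^2\le d(P_0,P_1)^2\le2\,I(R_y(j);W_y).$$

The coordinates of $R_y$ are independent, so $\sum_y\sum_{j\in In(y)}|e_j|_y^2\le2N^2$. By averaging over the $J$ tags, there is a tag $a$ such that

$$|e_{y',a}|_y\le\frac1{4KN}\qquad\text{whenever } i_{y'}\in c_y. \tag{3}$$

We identify $\mathbb Z^Y$ with the vectors supported on $Y\times\{a\}$.

*Step 5: a collision.* Write $u|_V$ for the vector $u$ with its entries outside $V$ set to zero. Choose $o_1,\dots,o_\rho$ independently and uniformly from $\{0,\dots,N'\}^{Y'}$. For each $u\in\{0,1\}^Y$ and each $j$,

$$\Pr\big[o_j+u|_{V_j}\in A\big]=\frac{|A|}{(N'+1)^{N'}}\ge2^{-S-5}.$$

The expected number of vectors $u$ for which all $\rho$ events occur is at least $2^{N-\rho(S+5)}$. By (1) this exceeds one. So for some choice of the $o_j$ there are two such vectors. Their difference $v\in\{-1,0,1\}^Y$ is nonzero, and $v|_{V_j}\in A-A$ for all $j$. After a change of sign, if needed, $v(y)=1$ for some $y$.

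*Step 6: the contradiction.* Put $w(y')=v(y')M(y,y')$. By (C3) and (2), $|w|_y\le1/4$. By (C1) and (C2), the vector $w-e_{y,a}$ is supported on $In(y)$. By (C3), its entries have total absolute value at most $KN$. Hence (3) gives $|w-e_{y,a}|_y\le1/4$, and so $|e_{y,a}|_y\le1/2$.

The seed and the state before retraction are fixed. The tests $(y,a,0)$ and $(y,a,1)$ therefore apply the same function to $W_y$ and to $W_y-e_{y,a}$. They require opposite answers. Their error probabilities thus sum to at least $1/2$, contrary to condition 3. □

### 3.2 Null Weightings

Our certificates come from signed weights that cannot be seen in any few coordinates.

**Definition 6 (Null Weighting).** *A function $\mu:\Sigma_1\times\dots\times\Sigma_T\to\mathbb Z$ on a product of finite sets is $k$-null if its marginal $\mu_S$ on every set $S$ of at most $k$ coordinates is zero. We write $\|\mu\|=\sum_h|\mu(h)|$.*

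Lemma 7 turns a null weighting into a matrix of low rank.

**Lemma 7.** *Let $\mu\ne0$ be $k$-null, let $|\Sigma_t|\le q$ for all $t$, and let $z\in\prod_t\Sigma_t$. Let $s\ge q$ be a prime power, and put $\mathbb A=\mathbb F_s^2$ and $Y=\mathbb A^T$. There are maps $\Gamma_t:\mathbb A\times\mathbb A\to\Sigma_t$ with $\Gamma_t(w,w)=z_t$, and a matrix $M\in\mathbb Z^{Y\times Y}$, such that:*

- *(a) $M(y,y)=\mu(z)$;*
- *(b) if $y\neq y'$ and $M(y,y')\ne0$, then $(\Gamma_t(y_t,y'_t))_t\in\operatorname{supp}\mu\setminus\{z\}$;*
- *(c) condition (C3) holds with $K=2^T\|\mu\|$ and $\rho\le|Y|\sum_{j>k}\binom Tj(q/s)^j$.*

*Proof.* For each $t$, assign different directions of the plane $\mathbb A$ to the symbols $a\in\Sigma_t\setminus\{z_t\}$. Put $\Gamma_t(w,w')=a$ if $w'-w$ is nonzero and has the direction of $a$. In all other cases put $\Gamma_t(w,w')=z_t$.

Let $L_{t,a}$ be the 0/1 matrix whose row $w$ indicates the line through $w$ with the direction of $a$. Put $L_{t,z_t}=0$. With $\mathrm{Id}$ the identity matrix, define

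$$M=\sum_h\mu(h)\bigotimes_t(\mathrm{Id}-L_{t,h_t}).$$

A nonzero entry of $\mathrm{Id}-L_{t,a}$ occurs only where $\Gamma_t=a$. It lies on the diagonal exactly when $a=z_t$. This proves (a) and (b).

Expanding the product gives

$$M=\sum_S(-1)^{|S|}\sum_{h\in\prod_{t\in S}(\Sigma_t\setminus\{z_t\})}\mu_S(h)\ \bigotimes_{t\in S}L_{t,h_t}\otimes\bigotimes_{t\notin S}\mathrm{Id}.$$

Only sets with $|S|>k$ contribute. Each row of one of these tensor products indicates a product of lines for $t\in S$ and of points for $t\notin S$. For a given $S$ of size $j$, at most $(qs)^js^{2(T-j)}$ such sets occur. Moreover, $\|\mu_S\|\le\|\mu\|$. This proves (c). □

To obtain a certificate we want a subgroup $H$, an element $z\notin H$, and a null weighting on $H\cup\{z\}$ with $\mu(z)=1$. The last condition is the difficult one.

*Example 1.* Let $H\le\mathbb F_2^T$ consist of the vectors with even sum, and let $z\notin H$. If $\mu$ is 1-null and supported on $H\cup\{z\}$, then $\sum_h\mu(h)h=0$. Summing the coordinates shows that $\mu(z)$ is even. □

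## 4 Permutation Groups

This section constructs weightings with $\mu(z)=1$ that are $k$-null for arbitrarily large $k$. Subsection 4.1 studies an auxiliary polynomial. Subsection 4.2 turns it into a group homomorphism. Subsection 4.3 isolates the element $z$, and subsection 4.4 derives the lower bound.

Throughout, $p$ is an odd prime, $k=(p-1)/2$, and $r=2p-1$.

**Definition 8 (The Group $G_p$).** *Let $U=\mathbb F_p^{p-1}$, and let $\mathcal F$ be the space of multilinear polynomials on $U$. The group $G_p$ is $\mathcal F\times U$ with the product*

$$(f,u)(f',u')=\big(f+f'(\cdot+u),\ u+u'\big).$$

This is a metabelian $p$-group. It acts faithfully on the $p^p$ points of $U\times\mathbb F_p$ by $(w,a)\mapsto(w+u,a+f(w))$.

### 4.1 The Auxiliary Polynomial

A *matching* $\sigma$ is a set of disjoint pairs $(a,a')$ of variable indices, with $a<a'$. Its polynomial is $\varphi_\sigma(x)=\prod_{(a,a')\in\sigma}(x_a-x_{a'})$. It is multilinear and does not change when the same constant is added to all variables. Put $\partial=\sum_a\partial/\partial x_a$.

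Lemma 9 is a version of a known fact about null designs [7].

**Lemma 9.** *Let $f$ be a homogeneous multilinear polynomial of degree $j<p$ over $\mathbb F_p$ with $\partial f=0$. Then $f$ is a linear combination of polynomials $\varphi_\sigma$ with $|\sigma|=j$.*

*Proof.* We use induction on the number $v$ of variables. The case $j=0$ is trivial. Write $f=\sum_Sf_Sx^S$.

Suppose $v<2j$. For $|A|<j$, the coefficient of $x^A$ in $\partial^{\,j-|A|}f$ is $(j-|A|)!\sum_{S\supseteq A}f_S$. Hence this sum vanishes. The complement of a $j$-set $S$ has fewer than $j$ elements, so

$$f_S=\sum_{A\cap S=\emptyset}(-1)^{|A|}\sum_{S'\supseteq A}f_{S'}=0 .$$

Suppose $v\ge2j$. Write $f=x_vg+h$, where $g$ and $h$ do not contain $x_v$. Then $\partial g=0$, so $g$ is a combination of polynomials $\varphi_\sigma$ with $|\sigma|=j-1$. Each of these omits some variable $x_a$ with $a<v$. Subtract from $f$ the same combination of the polynomials $(x_v-x_a)\varphi_\sigma$. The remainder does not contain $x_v$ and is killed by $\partial$, so the induction hypothesis applies. □

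Let $\mathcal S$ be the set of nonempty matchings on $\{1,\dots,r\}$. Each has at most $p-1$ pairs, and $|\mathcal S|\le r^r$. Define the integer polynomial

$$P(x)=\sum_{S\subseteq\{1,\dots,r\},\ |S|=p}x^S\ -\ x_1 .$$

Lemma 10 states that $P$ is invariant under a common shift of its variables modulo $p$. Over the integers it is not. The construction exploits this difference.

**Lemma 10.** *There are integer combinations $\alpha_\sigma$ of the polynomials $\varphi_\tau$, $\tau\in\mathcal S$, with coefficients in $\{0,\dots,p-1\}$, such that*

$$P(x'+x)-P(x')-P(x)\equiv\sum_{\sigma\in\mathcal S}\varphi_\sigma(x')\,\alpha_\sigma(x)\pmod p. \tag{4}$$

*Moreover, $P(x+(u,\dots,u))=P(x)$ for all $x\in\mathbb F_p^r$ and $u\in\mathbb F_p$.*

*Proof.* The left side of (4) is $\sum_{j=1}^{p-1}B_j$, where $B_j$ is the sum of $x'^Sx^{S'}$ over disjoint sets with $|S|=j$ and $|S'|=p-j$. Apply $\partial$ to either group of variables. Each resulting monomial occurs $r-(p-1)=p$ times. So modulo $p$, the polynomial $B_j$ lies in the tensor product of the two kernels of $\partial$. Lemma 9 gives (4).

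Every $\alpha_\sigma$ vanishes at $(u,\dots,u)$. Also, $P(u,\dots,u)=\binom{2p-1}pu^p-u=0$ in $\mathbb F_p$, because $\binom{2p-1}p\equiv1\pmod p$. The second statement now follows from (4). □

### 4.2 A Hidden Homomorphism

We split integers into random shares. A rational number is called *$p$-integral* if its denominator is prime to $p$.

**Lemma 11 (Sharing).** *Let $d=p^e-1$ with $e\ge1$. For each integer $v$ with $|v|\le d/2$ there is a distribution on $\mathbb F_p^d$ such that:*

- *(a) the $d$ shares always sum to $v$ modulo $p$;*
- *(b) all probabilities are $p$-integral;*
- *(c) the probability that $j$ given shares take given values is a rational polynomial in $v$ of degree at most $j$.*

*Proof.* Choose $d/2+v$ positions uniformly. Give them the value $1/2\in\mathbb F_p$, and give the others the value $-1/2$. This satisfies (a). Since $\binom{p^e-1}{a}\equiv(-1)^a\pmod p$ for $0\le a\le d$, it satisfies (b). A pattern of $j$ shares with $a$ values $1/2$ and $j-a$ values $-1/2$ has probability

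$$\frac{(d/2+v)_a\,(d/2-v)_{j-a}}{(d)_j},$$

where the subscripts denote falling factorials. All other patterns have probability zero. This proves (c). □

Theorem 12 is the main construction. It gives a homomorphism that detects a null weighting.

**Theorem 12.** *There are an integer $T_0=p^{O(p)}$ with $T_0\ge k$, a subgroup $Q\le G_p^{T_0}$, a homomorphism $\chi:Q\to\mathbb F_p$, and a $k$-null weighting $\mu$ supported on $Q$, such that $\sum_g\mu(g)\chi(g)\ne0$ in $\mathbb F_p$.*

*Proof.* Let $\Omega=\{0,\dots,p-1\}^r\subset\mathbb Z^r$. On $\Omega$ we have $|\alpha_\sigma|\le|\mathcal S|p^p$. Put $d_1=p^2-1$. Let $d_2$ be the least number of the form $p^e-1$ with $d_2\ge2|\mathcal S|p^p$.

*The coordinates.* A *table* $\xi$ has $d_1$ entries $\xi_{l,1},\dots,\xi_{l,d_1}\in\mathbb F_p$ for each pair $l=(a,a')$ with $a<a'\le r$. Let $W$ be the vector space of tables for which some $x\in\mathbb F_p^r$ satisfies

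$$\sum_j\xi_{(a,a'),j}=x_a-x_{a'}\qquad\text{for all pairs }(a,a').$$

The table determines $x$ up to a common shift. By lemma 10, $P$ and the $\varphi_\sigma$ are therefore well-defined functions on $W$.

A *coordinate* is a triple $t=(\sigma,\iota,j)$ with $\sigma\in\mathcal S$, $\iota:\sigma\to\{1,\dots,d_1\}$, and $1\le j\le d_2$. Their number $T_0$ satisfies $k\le T_0\le|\mathcal S|d_1^{p-1}d_2=p^{O(p)}$. Let $u_t:W\to U$ list the entries $\xi_{l,\iota(l)}$ for $l\in\sigma$, followed by zeros. These linear maps together determine $\xi$.

*The group.* Let $Q$ consist of the tuples $g=(f_t,u_t(\xi))_t$, with $\xi\in W$ and $f_t\in\mathcal F$, for which some constant $\chi(g)\in\mathbb F_p$ satisfies

$$\sum_tf_t(u_t(\xi'))=P(\xi'+\xi)-P(\xi')+\chi(g)\qquad\text{for all }\xi'\in W. \tag{5}$$

The identity belongs to $Q$. For a product $gg'$, add equation (5) for $g$ at $\xi'$ to equation (5) for $g'$ at $\xi'+\xi$. The result is (5) for $gg'$, with the constant $\chi(g)+\chi(g')$. Hence $Q$ is a subgroup and $\chi$ is a homomorphism.

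*A random element.* Fix $x\in\Omega$. Using lemma 11 independently each time, split every $x_a-x_{a'}$ into $d_1$ shares, and every $\alpha_\sigma(x)$ into $d_2$ shares $\lambda_{\sigma,j}$. The first shares form a table $\xi\in W$. For $t=(\sigma,\iota,j)$ put

$$f_t(w)=\lambda_{\sigma,j}\,w_1\cdots w_{|\sigma|},$$

and let $g=(f_t,u_t(\xi))_t$. Summing over $\iota$ and $j$ gives

$$\sum_tf_t(u_t(\xi'))=\sum_\sigma\alpha_\sigma(x)\varphi_\sigma(\xi').$$

By (4), $g\in Q$ and $\chi(g)=-P(x)$. Let $\nu_x$ be the distribution of $g$. Its probabilities are $p$-integral.

Fix at most $k$ coordinates and values for them. Let $\pi(x)$ be the probability of these values under $\nu_x$. By lemma 11(c), $\pi$ is a rational polynomial in the differences $x_a-x_{a'}$ and the $\alpha_\sigma(x)$. Hence $\pi(u,\dots,u)$ is constant as a polynomial in $u$.

For each index $a$, a coordinate uses at most one share of a difference that involves $x_a$. It also uses one share of one multilinear polynomial $\alpha_\sigma$. So $\pi$ has degree at most $2k=p-1$ in each variable.

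*The weighting.* Let $\ell_0,\dots,\ell_{p-1}\in\mathbb Q[u]$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. Their coefficients are $p$-integral. For $x\in\Omega$, let $\omega(x)$ be the coefficient of $u^p$ in $\prod_a\ell_{x_a}(u)$. By interpolation, every rational polynomial $F$ of degree at most $p-1$ in each variable satisfies

$$\sum_{x\in\Omega}\omega(x)F(x)=[u^p]\,F(u,\dots,u). \tag{6}$$

Put $\mu=\sum_x\omega(x)\nu_x$. Applying (6) to each $\pi$ shows that all marginals of $\mu$ on at most $k$ coordinates vanish. Applying (6) to $P$ gives

$$\sum_g\mu(g)\chi(g)\equiv-\sum_x\omega(x)P(x)=-\binom{2p-1}p\equiv-1\pmod p .$$

Finally, multiply $\mu$ by a common denominator that is prime to $p$. □

### 4.3 Isolating One Instance

The weighting of theorem 12 may use many elements outside the kernel of $\chi$. Lemma 13 reduces them to a single element of weight one, and it bounds the other weights.

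**Lemma 13.** *Let $H_0=\ker\chi$ and $z_0\in Q\setminus H_0$. There is a $k$-null weighting $\mu_0$ supported on $H_0\cup\{z_0\}$ with $\mu_0(z_0)=1$ and $\|\mu_0\|\le|Q|^3$.*

*Proof.* Taking marginals is a ring homomorphism

$$\mathbb Z[Q]\longrightarrow\prod_{|S|=k}\mathbb Z[G_p^S].$$

Its kernel consists of the $k$-null weightings. Let $\Lambda$ be its image, and let $\Lambda_0$ be the image of $\mathbb Z[H_0]$. We first show that $\Lambda=\Lambda_0+p\Lambda$.

In $\Lambda/p\Lambda$, let $\mathfrak m$ be the span of the elements $g-1$ with $g\in Q$, and let $\mathfrak m_0$ be the span of those with $g\in H_0$. Both are closed under multiplication. Since $Q$ is a $p$-group, $\mathfrak m$ is nilpotent.

The map $g\mapsto g-1$ is a homomorphism from $Q$ to $\mathfrak m/(\mathfrak m_0+\mathfrak m^2)$ that kills $H_0$. It therefore has the form $g\mapsto\chi(g)\epsilon$, where $\epsilon$ spans this quotient. The weighting $\mu$ is null, so $\sum_g\mu(g)(g-1)=0$ in $\Lambda$. Theorem 12 now forces $\epsilon=0$. Thus $\mathfrak m=\mathfrak m_0+\mathfrak m^2$, and hence $\mathfrak m^j\subseteq\mathfrak m_0+\mathfrak m^{j+1}$ for all $j\ge1$. Nilpotency gives $\mathfrak m=\mathfrak m_0$, which proves the claim.

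Put $v=|H_0|$, a power of $p$. Iterating the claim gives $\Lambda=\Lambda_0+v\Lambda$. So in $\Lambda$ we can write

$$z_0=\nu_0+v\lambda,$$

where $\lambda\in\Lambda$, and $\nu_0\in\mathbb Z[H_0]$ has coefficients in $\{0,\dots,v-1\}$.

The claim also shows that the finitely generated abelian group $\Lambda/\Lambda_0$ is finite. Hence $\mathcal A=\Lambda\otimes\mathbb Q$ is a quotient of $\mathbb Q[H_0]$. By Maschke's theorem we may identify it with a direct factor of this ring.

Let $\tau(a)$ be the trace of left multiplication by $a\in\mathcal A$ on $\mathcal A$. This equals its trace on $\mathbb Q[H_0]$, so the coefficient of $h$ in $a$ is $\tau(ah^{-1})/v$. The trace is an integer on $\Lambda$, because multiplication preserves the full lattice $\Lambda$. Consequently

$$\nu_1=\sum_{h\in H_0}\tau(\lambda h^{-1})\,h$$

belongs to $\mathbb Z[H_0]$ and has image $v\lambda$.

Each $g\in Q$ has finite order, so $|\tau(g)|\le\dim\mathcal A\le v$. Since $\lambda=(z_0-\nu_0)/v$, every coefficient of $\nu_1$ has absolute value at most $1+\|\nu_0\|\le v^2$. The element $\mu_0=z_0-\nu_0-\nu_1$ of $\mathbb Z[Q]$ is null, and $\|\mu_0\|\le v^2+v^3\le|Q|^3$. □

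The group $G_p$ is too large to serve as an alphabet in lemma 7. We therefore spread each polynomial over several coordinates.

**Corollary 14.** *There are $T=p^{O(p)}$, a subgroup $H\le G_p^T$, an element $z\notin H$, sets $\Sigma_t\subseteq G_p$ of size $p^p$, and a $k$-null weighting $\mu$ on $\prod_t\Sigma_t$, such that*

$$\mu(z)=1,\qquad\operatorname{supp}\mu\subseteq H\cup\{z\},\qquad\log\|\mu\|\le p^{O(p)}.$$

*Proof.* Replace each coordinate $t$ by coordinates $(t,\beta)$, one for each of the $2^{p-1}$ multilinear monomials $\beta$. Encode $(f,u)$ by placing $(f_\beta\beta,u)$ at $(t,\beta)$, where $f_\beta$ is the coefficient of $\beta$ in $f$. Each new coordinate has $p^p$ possible values and depends on one old coordinate. Hence the encoding $\mu$ of $\mu_0$ is $k$-null.

The tuples whose $U$-part at $(t,\beta)$ does not depend on $\beta$ form a subgroup. Summing the $\mathcal F$-parts over $\beta$ is a homomorphism from this subgroup to $G_p^{T_0}$, and it undoes the encoding. Let $H$ be the preimage of $H_0$, and let $z$ be the encoding of $z_0$. The bound on $\|\mu\|$ follows from $\log|Q|\le T_0\log|G_p|$. □

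### 4.4 The Lower Bound

We now hide each of the $T$ coordinates among many others.

**Theorem 15.** *There is an absolute constant $\gamma\in\mathbb N$ with the following property. Let $p$ be an odd prime, let $C=p^{\gamma p}$, let $s\ge C$ be a power of two, and let $\ell\ge6Cs^2$. Every representation for $Sub(G_p^\ell)$ of capacity $s^{50C}$ has size at least*

$$\frac{(s/C)^{(p+1)/2}-5}{200\,C\log_2s}.$$

*Proof.* Take the objects of corollary 14. Put $q=p^p$ and $K=2^T\|\mu\|$. Choose $\gamma$ so that $C\ge2Tq$ and $C\ge\log_2(4K)$ for all $p$. Apply lemma 7. In the group $G_p^{\{1,\dots,T\}\times\mathbb A}$ define, for $y\in Y=\mathbb A^T$,

$$i_y=\big(\Gamma_t(w,y_t)\big)_{t,w},\qquad c_y=\{g\mid(g_{t,y_t})_t\in H\}.$$

Each $c_y$ is a subgroup. It contains $i_{y'}$ exactly when $(\Gamma_t(y_t,y'_t))_t\in H$. In particular, $i_y\notin c_y$. By lemma 7 we have a certificate with $N=s^{2T}$ and

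$$\rho/N\le\sum_{j>k}\Big(\frac{C}{2s}\Big)^j\le(C/s)^{k+1}.$$

Moreover, $\log_2\Delta\le2C\log_2s$, so $\Delta^{25}\le s^{50C}$. For $E$ take $10C\log_2s$ further factors $G_p$. At most $6Cs^2$ factors are used in total. Theorem 5 completes the proof. □

**Theorem 16 (Permutation Groups).** *For representations in the sense of definition 3, the following hold.*

- *(a) Every representation for $Sub(S_n)$ of capacity $2^n$ has size $n^{\Omega(\log n/\log\log n)}$. The same holds for $Sub(G)$ for a suitable metabelian $p$-subgroup $G\le S_n$.*
- *(b) For each $c$ there is a $c'$ such that, for all large $n$, every representation for $Sub(S_n)$ of capacity $n^{c'}$ has size at least $n^c$.*

*Proof.* Let $s$ be the power of two in $[n^{1/4},2n^{1/4})$.

For (a), let $p$ be the largest prime with $C=p^{\gamma p}\le n^{1/8}$. By Bertrand's postulate, $p=\Theta(\log n/\log\log n)$. Put $\ell=6Cs^2$. For large $n$, the group $G_p^\ell$ acts faithfully on $\ell p^p\le24n^{3/4}\le n$ points, and $s^{50C}\le2^n$. Since $s/C\ge n^{1/8}$, theorem 15 gives size $n^{\Omega(p)}$.

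For (b), use the same construction with a fixed odd prime $p>8c$. Then $s^{50C}$ is polynomial in $n$, and the size is $\Omega(n^{(p+1)/8}/\log n)$. □

## 5 Matrix Groups

For matrix groups, condition (C1) can be met by combining two primes. Lemma 17 gives null weightings in which the weight of $z$ is a prime power.

**Lemma 17.** *Let $p\in\{2,3\}$, $k\ge1$, and $T=2k+1$. Let $H\le\mathbb F_p^T$ consist of the vectors with sum $0$, and let $z$ have sum $1$. There is a $k$-null weighting $\mu$ supported on $H\cup\{z\}$ with $\mu(z)=p^{T-1}$ and $\|\mu\|\le9^T$.*

*Proof.* Let $\Psi$ be the set of complex characters of $\mathbb F_p^T$ that depend on at most $k$ coordinates. Put $\mu(z)=|H|$, and put $\mu(h)=-\sum_{\psi\in\Psi}\psi(h-z)$ for $h\in H$. These values are Galois-invariant algebraic integers, and hence integers. The bound on $\|\mu\|$ is immediate.

A nontrivial character that is trivial on $H$ depends on all $T>2k$ coordinates. So distinct members of $\Psi$ are orthogonal on $H$. For each $\psi\in\Psi$ it follows that

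$$\sum_{h\in H}\mu(h)\overline{\psi(h)}=-|H|\,\overline{\psi(z)}.$$

Thus $\mu$ is orthogonal to all of $\Psi$, which means that it is $k$-null. □

**Theorem 18 (Matrix Groups).** *There are constants $\varepsilon>0$ and $m_0$ such that, whenever $m_0\le m\le2^n$, every representation for $Sub(GL_n(\mathbb F_3))$ of capacity $m$, in the sense of definition 3, has size at least $m^\varepsilon$.*

*Proof.* For $p=2$ and $p=3$, apply lemma 7 to the weighting of lemma 17, with $q=3$ and $s=64$. This gives matrices $M_2,M_3$ on $Y_0=\mathbb A^T$. For each of them, the number of sets in (C3) is at most

$$|Y_0|\,2^{2k+1}(3/64)^{k+1}\le4^{-k}|Y_0|.$$

Put $d=64^2T$, and index $\mathbb F_p^d$ by the pairs $(t,w)$. Let $a_y$ indicate the set $\{(t,y_t)\mid t\le T\}$. Let $b^{(p)}_y=(\Gamma_t(w,y_t))_{t,w}$, using the maps obtained for $p$. Over $\mathbb F_p$ we have

$$\langle a_y,b_y^{(p)}\rangle=1,\qquad\langle a_y,b_{y'}^{(p)}\rangle=0\quad\text{if }y'\ne y\text{ and }M_p(y,y')\ne0. \tag{7}$$

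Define the reflection $R_y\in GL_d(\mathbb F_3)$ by $R_yv=v+\langle v,b_y^{(3)}\rangle a_y$. It sends $a_y$ to $-a_y$. In the group $G=GL_d(\mathbb F_3)\times\mathbb F_2^d\times\mathbb F_2$ define, for $(y,\bar y)\in Y_0^2$,

$$i_{y,\bar y}=(R_y,\,b^{(2)}_{\bar y},\,1),\qquad c_{y,\bar y}=\{(R,u,e)\mid Ra_y=(-1)^{\langle a_{\bar y},u\rangle+e}a_y\}.$$

Each $c_{y,\bar y}$ is a subgroup. It excludes $i_{y,\bar y}$, because the sign is $+1$ for this instance while $R_ya_y=-a_y$.

Choose integers $\lambda_2,\lambda_3$ of absolute value at most $3^T$ with $\lambda_33^{T-1}+\lambda_22^{T-1}=1$. Put

$$M=\lambda_3\,M_3\otimes\mathrm{Id}+\lambda_2\,\mathrm{Id}\otimes M_2 .$$

Condition (C1) holds. A nonzero off-diagonal entry in row $(y,\bar y)$ is of one of two kinds.

- Its column is $(y',\bar y)$ with $M_3(y,y')\ne0$. By (7), $R_{y'}$ fixes $a_y$, and the sign is $+1$.
- Its column is $(y,\bar y')$ with $M_2(\bar y,\bar y')\neq0$. By (7), the sign is $-1$, and $R_y$ negates $a_y$.

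In both cases the instance lies in $c_{y,\bar y}$, so (C2) holds. Condition (C3) holds with $N/\rho\ge4^k/2$ and $\Delta=2^{O(k)}$.

Take $E=\mathbb F_2^{O(k)}$. Representing the factors $\mathbb F_2$ by diagonal entries $\pm1$ embeds $G\times E$ in $GL_{O(k)}(\mathbb F_3)$. Choose $k=\lfloor\delta\log_2m\rfloor$ for a sufficiently small constant $\delta>0$. Then the dimension is at most $n$, and $\Delta^{25}\le m$. Theorem 5 gives size $\Omega(4^k/k)$. □

## 6 Analysis

This section shows that definition 3 admits small representations for some subgroup languages, and that the order of the exponent in theorem 15 is correct. Theorem 19 is the standard method of random sums.

**Theorem 19.** *Suppose that each subgroup of $G$ is the common zero set of some functions from a fixed $D$-dimensional space of functions $G\to\mathbb F_p$. Then $Sub(G)$ has a representation of size $O(D^2\log p)$ and unlimited capacity.*

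*Proof.* Let $\phi:G\to\mathbb F_p^D$ list a basis of the space. The seed supplies independent uniform values $\omega_j(i)\in\mathbb F_p$ for $i\in G$ and $1\le j\le D+2$. For each $j$, maintain the sum of $\omega_j(i)\phi(i)$ over all present copies.

After a clean history, these sums are independent uniform elements of the span of $\phi(I^+)$. A union bound over its hyperplanes shows that they generate this span with probability at least $3/4$. The span determines which defining functions vanish on $I^+$. Hence it determines the version space. □

For $\mathbb F_2^n$ the linear functions suffice, so $D=n$. Theorem 20 treats the groups of section 4.

**Theorem 20.** *For $G_p^\ell$, theorem 19 applies with $D\le(2^p\ell)^p$.*

*Proof.* Let $H\le G_p^\ell$. Choose $h_1,\dots,h_d\in H$ whose $U^\ell$-parts $u_1,\dots,u_d$ form a basis of the projection $U_H$ of $H$. For $u=\sum_ja_ju_j$ with $0\le a_j<p$, write $h_1^{a_1}\cdots h_d^{a_d}=(F(u),u)$.

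Let $(f,u)$ act linearly on $\mathcal F^\ell\oplus\mathbb F_p$ by $(v,e)\mapsto(v(\cdot+u)+ef,\,e)$. Filter this space by polynomial degree, giving the last summand degree $p$. Each $h_j-1$ lowers the filtration, so every product of $p+1$ such operators vanishes. Expanding the powers $h_j^{a_j}$ binomially shows that $F$ is a polynomial of degree at most $p$ in the $a_j$.

The $a_j$ extend to linear functions on $U^\ell$, and

$$H=\{(f,u)\mid u\in U_H,\ f-F(u)\in H\cap\mathcal F^\ell\}.$$

Thus $H$ is defined by equations of degree at most $p$ in fewer than $2^p\ell$ variables. □

In particular, the metabelian groups of theorem 16(a) have representations of size $n^{O(\log n/\log\log n)}$. Table 1 collects the bounds.

**Table 1.** Sizes in bits, for capacity $2^n$ (capacity $2^\ell$ in the second row)

| Concepts are the subgroups of | Addition only | Addition and retraction |
|---|---|---|
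| $\mathbb F_2^n$ | $O(n^2)$ | $O(n^2)$ |
| $G_p^\ell$, with $p$ fixed | $O(\ell^2)$ | $\Omega(\ell^{(p+1)/4}/\log\ell)$ and $O(\ell^{2p})$ |
| $S_n$ | $O(n^2\log^2n)$ | $n^{\Omega(\log n/\log\log n)}$ |
| $GL_n(\mathbb F_3)$ | $O(n^4)$ | $2^{\Omega(n)}$ |

## 7 Comparison with Relevant Work

The representations of [9,17] grow with the training data. Theorem 18 shows that, when repeated additions are allowed, polynomial growth in the number of additions cannot be avoided in general. This is so even for admissible, intersection-preserving languages with short chains.

Retraction is now also studied as machine unlearning. Ghazi et al. [6] give small schemes for intersection-closed classes in which every instance carries a ticket computed from the data. Our model has no tickets. Cherapanamjeri et al. [4] bound the central memory from below by the eluder dimension. For positive data in $Sub(G)$, an eluder sequence gives a strictly increasing chain of subgroups, so its length is at most $\log_2|G|$. Our bounds are superpolynomial in this quantity. However, their learner may hold all the data while it builds its summary, and our theorems do not cover such learners.

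Streaming algorithms that allow deletions can often be replaced by linear sketches [1,10,11,14]. Theorem 5 follows the idea of these reductions, and the use of many independent random blocks is closest to [10]. The proof works directly with the certificate and does not construct a sketch. Its entropy argument for approximate shift invariance goes back to [12]. General reductions of this kind can fail when the intermediate data are required to be sets [13]. Our proof also uses repeated instances essentially.

Certificates are an integer form of Haemers' rank argument [8]. Lemma 7 is related to the conversion of algebraic gaps into rank gaps by Pitassi and Robere [16]. Playing two characteristics against each other, as in section 5, is an idea known from Alon [2]. The closest predecessor of section 4 that we know is the Pauli-group example of Brakensiek et al. [3], a predicate with a Mal'tsev embedding but no abelian one. It is an obstruction for functions of single coordinates. Corollary 14 gives obstructions for functions of $k$ coordinates, for every $k$.

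## 8 Conclusion

This paper showed that short chains and closure under intersection do not guarantee a small representation for instance retraction. We considered incremental representations that accept up to $2^n$ additions, possibly repeated. For these, retraction raises the required size from polynomial to $n^{\Omega(\log n/\log\log n)}$ for permutation groups, and to $2^{\Omega(n)}$ for matrix groups over $\mathbb F_3$. In this model the question of section 1 therefore has a negative answer.

Two problems remain open. The first is whether quasi-polynomial size suffices for all of $Sub(S_n)$. The second is whether the lower bounds persist when no instance is ever present twice.

## References

1. Ai, Y., Hu, W., Li, Y., Woodruff, D.P.: New Characterizations in Turnstile Streams with Applications. In: Proceedings of CCC (2016)
2. Alon, N.: The Shannon Capacity of a Union. Combinatorica **18** (1998) 301–310
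3. Brakensiek, J., Guruswami, V., Jansen, B.M.P., Lagerkvist, V., Wahlström, M.: The Richness of CSP Non-redundancy. Preprint (2025)
4. Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., Shetty, A.: The Space Complexity of Learning-Unlearning Algorithms. arXiv:2506.13048 (2025)
5. Furst, M., Hopcroft, J., Luks, E.: Polynomial-Time Algorithms for Permutation Groups. In: Proceedings of FOCS (1980) 36–41
6. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., Zhang, C.: Ticketed Learning–Unlearning Schemes. In: Proceedings of COLT (2023)
7. Graver, J.E., Jurkat, W.B.: The Module Structure of Integral Designs. Journal of Combinatorial Theory, Series A **15** (1973) 75–90
8. Haemers, W.: On Some Problems of Lovász Concerning the Shannon Capacity of a Graph. IEEE Transactions on Information Theory **25** (1979) 231–232
9. Hirsh, H., Mishra, N., Pitt, L.: Version Spaces and the Consistency Problem. Artificial Intelligence **156** (2004) 115–138
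10. Hosseini, K., Lovett, S., Yaroslavtsev, G.: Optimality of Linear Sketching under Modular Updates. In: Proceedings of CCC (2019)
11. Jiang, C., Liu, Y., Yu, H.: Turnstile Streaming Algorithms Might (Still) as Well Be Linear Sketches, for Polynomial-Length Streams. Preprint (2026)
12. Kaimanovich, V.A., Vershik, A.M.: Random Walks on Discrete Groups: Boundary and Entropy. Annals of Probability **11** (1983) 457–490
13. Kallaugher, J., Price, E.: Separations and Equivalences between Turnstile Streaming and Linear Sketching. In: Proceedings of STOC (2020)
14. Li, Y., Nguyen, H.L., Woodruff, D.P.: Turnstile Streaming Algorithms Might as Well Be Linear Sketches. In: Proceedings of STOC (2014)
15. Mitchell, T.: Generalization as Search. Artificial Intelligence **18** (1982) 203–226
16. Pitassi, T., Robere, R.: Lifting Nullstellensatz to Monotone Span Programs over Any Field. In: Proceedings of STOC (2018)
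17. Smirnov, E.N., Sprinkhuizen-Kuyper, I.G., van den Herik, H.J.: One-Sided Instance-Based Boundary Sets. In: Database Support for Data Mining Applications, LNAI 2682, Springer (2004) 270–288
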